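# One Pass or Never: The Limits of Exact Proximal Methods for Structured Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sums of $\ell_q$-norms over groups of variables are standard penalties for structured sparsity, and proximal methods evaluate their proximal operator at every iteration. For tree-structured groups and $q\in\{2,\infty\}$, Jenatton, Mairal, Obozinski and Bach computed this operator exactly in one pass over the groups. We determine how far exact computation can be taken, for every set of groups and every rational $q$ in $(1,\infty)$. The answer depends on a simple graph on the groups. One pass over its connected components is always exact. Within a component with at least two groups, no finite algorithm is exact, even with radicals and an oracle for the proximal operator of every proper subfamily. Polynomial root finding helps only at a degree exponential in the number of groups. In particular, the overlapping group Lasso has a closed-form proximal operator, as a function of the signal and the weights, if and only if its groups are tree-structured. The proof shows that the Galois group of the optimality conditions is doubly transitive and has a nonabelian simple normal subgroup.

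## 1 Introduction

Prior knowledge about sparsity patterns is often encoded by a set $\mathcal G$ of groups of variables (Zhao et al., 2009). The main step of a proximal method is then to compute

$$
\operatorname{Prox}_{\mathcal G}(u,w)=\arg\min_{v\in\mathbb R^p}\ \frac12\|u-v\|_2^2+\sum_{g\in\mathcal G}w_g\|v_g\|_q, \tag{1}
$$

for a signal $u\in\mathbb R^p$ and weights $w\ge0$. We call $(u,w)$ the *input*.

The groups are *tree-structured* if any two of them are nested or disjoint. Jenatton et al. (2011) proved that in this case, for $q\in\{2,\infty\}$, the operator (1) is the composition of the elementary operators $\operatorname{Prox}_{\{g\}}$, from the leaves to the root. They also showed that this particular composition fails for $q\notin\{1,2,\infty\}$.

The failure of one composition leaves much room for improvement. One could make several passes, retune the weights between them, treat large subtrees as blocks, or look for a different formula. For $q=\infty$ the tree assumption did turn out to be unnecessary, since network flows solve (1) in finitely many steps for arbitrary groups (Mairal et al., 2011). The case $q=1$ is soft-thresholding. We settle all the other rational exponents, with three contributions:

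- We prove a dichotomy. Either (1) is a one-pass composition of operators of smaller families, or it cannot be reduced to them by any finite computation (Proposition 2 and Theorem 4).
- We deduce that both hypotheses of Jenatton et al. are needed for exact computation. For $q=2$, only tree-structured groups admit a closed form. For rational $q\notin\{1,2,\infty\}$, no finite use of the elementary operators handles a tree, unless all groups other than the root are singletons (Corollary 5).
- We determine, within a factor of four, the degree of the polynomial equations that an exact algorithm must solve. It is exponential in the number of groups.

### 1.1 Notation

Groups are distinct nonempty subsets of $\{1,\dots,p\}$, and $m=|\mathcal G|$. The vector $v_g$ agrees with $v$ on $g$ and is zero elsewhere. We write $q=a/b$ with coprime integers $a>b\ge1$, and we set $c=a-b$. Thus $q=2$ exactly when $b=c$, and $a\ge3$ otherwise. The group of $b$-th roots of unity is $\mu_b$. "Generic" means outside a proper algebraic subset. A *section* of a finite group is a quotient of one of its subgroups.

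Section 2 states the results and reviews earlier work. Section 3 studies the Galois group of (1), and Section 4 derives the lower bound. Section 5 discusses its scope. The proofs of four technical lemmas are in Appendix A.

## 2 Problem Statement and Related Work

### 2.1 Conflicts Between Groups

**Definition 1 (Conflict graph).** For $q=2$, two groups *conflict* if they intersect and neither contains the other. For $q\ne2$, two distinct groups conflict if they intersect and neither is a singleton. The *components* of $\mathcal G$ are the connected components of the resulting graph.

The positive half of the dichotomy is a short extension of the result of Jenatton et al. (2011), using the subdifferential argument of Yu (2013).

**Proposition 2 (One pass over the components).** *Order the components $\mathcal G_1,\dots,\mathcal G_K$ by increasing size of their largest group. For fixed weights,*
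$$\operatorname{Prox}_{\mathcal G}=\operatorname{Prox}_{\mathcal G_K}\circ\dots\circ\operatorname{Prox}_{\mathcal G_1}.$$

**Proof.** Let $g$ belong to an earlier component than $h$, and suppose that they intersect. If $q\ne2$, then $g$ is a singleton. If $q=2$, we claim that $g\subset h$. Otherwise $h\subsetneq g$. A neighbor of $h$ meets $g$, does not conflict with $g$ and cannot contain $g$, so it is also strictly contained in $g$. The same then holds for the whole component of $h$, contradicting the ordering.

In both cases, the penalty of a later component is invariant under orthogonal transformations of $v_g$. Its proximal operator therefore multiplies $v_g$ by a nonnegative scalar, which can only enlarge the subdifferential of $\|v_g\|_q$. Let $\Omega_k$ be the penalty of $\mathcal G_k$, and let $v^0=u,v^1,\dots,v^K$ be the successive outputs. Then $v^{k-1}-v^k\in\partial\Omega_k(v^k)\subseteq\partial\Omega_k(v^K)$. Summing over $k$ gives the optimality condition of (1). ∎

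### 2.2 Exact Computations

**Definition 3 (Exact computation).** An *exact computation of degree $d$* from an input $(u,w)$ is a finite sequence of complex numbers. Each term is a rational number, an entry of the input, or is obtained from earlier terms in one of the following ways:

1. by an arithmetic operation or a radical of any order;
2. as a root of a nonzero polynomial of degree at most $d$;
3. as a coordinate of $\operatorname{Prox}_{\mathcal F}(u',w')$, for any $\mathcal F\subsetneq\mathcal G$, any real $u'$ and any $w'\ge0$.

The sequence and its length may depend arbitrarily on the input, so comparisons and branching are free. The model contains every finite run of block coordinate ascent, Douglas–Rachford splitting or ADMM, with any adaptive step sizes that these operations can produce.

Let $\mathcal O$ be the set of inputs with positive entries for which the solution of (1) has no zero coordinate. It is open, and it contains $(u,w)$ whenever $u>0$ and $w>0$ is small enough.

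**Theorem 4 (A component cannot be split).** *Let $q=a/b\in(1,\infty)$. Suppose that $\mathcal G$ has $m\ge2$ groups, covers $\{1,\dots,p\}$ and has a connected conflict graph. There is an integer $D\ge a^mb^{p-1}$ with the following properties.*

*(i) For almost every input in $\mathcal O$, and for a set of rational inputs that is dense in $\mathcal O$, no exact computation of degree $d\le D/4$ produces $\operatorname{Prox}_{\mathcal G}(u,w)$.*

*(ii) For almost every input in $\mathcal O$, arithmetic operations, radicals and one root of a polynomial of degree $D$ suffice.*

**Corollary 5 (Both hypotheses are needed).**

*(i) For $q=2$, the operator $\operatorname{Prox}_{\mathcal G}$ can be computed on all inputs by arithmetic operations and radicals if and only if $\mathcal G$ is tree-structured.*

*(ii) Let $q\in(1,\infty)\setminus\{2\}$ be rational, and let $\mathcal G$ be tree-structured with root $\{1,\dots,p\}$. Then $\operatorname{Prox}_{\mathcal G}$ can be computed on all inputs by arithmetic operations, radicals and finitely many calls to the operators $\operatorname{Prox}_{\{g\}}$, $g\in\mathcal G$, if and only if all groups other than the root are singletons.*

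**Proof.** Each condition says that there are no conflicts, in which case Proposition 2 applies. Otherwise, take a component with at least two groups, set the other weights to zero, and apply Theorem 4. In (ii), the groups outside this component are singletons, whose operators use only arithmetic. ∎

For example, with $q=2$ and the groups $\{j,j+1\}$, $1\le j<p$, an exact algorithm must solve an equation of degree greater than $2^{p-3}$. This remains true if it can solve for free every instance in which one group is missing.

### 2.3 Related Work

**Decomposition of proximal operators.** Yu (2013) studied when the operator of a sum equals a single composition. Adly et al. (2019, Appendix A) showed that no formula made of linear combinations and compositions works for all pairs of convex functions at once. Neither result excludes an algorithm designed for a given penalty. For overlapping $\ell_2$-norms, the absence of a closed form is commonly asserted (e.g., Di et al., 2026), but we know of no earlier proof.

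**Algebraic lower bounds.** Bajaj (1988) used Galois theory to prove that the geometric median is not computable by radicals. Definition 3 combines the radical and bounded-degree models of Bannister et al. (2014) and adds the proximal oracles. Owen and Power (2007) proved a result in a similar spirit, deriving unsolvability from connectivity, for planar systems of distance constraints.

For $q=2$, our equations describe the critical points of a linear combination of reciprocals of affine forms. The degree of such problems was recently determined by Briand et al. (2026), and by Borovik and Briand (2026) through a degeneration related to that of Section 3.2. A large degree does not by itself imply our bound, since trees also have exponential degree and are solved by square roots.

## 3 The Galois Group of the Proximal Problem

In this section, $\mathcal G$ covers $\{1,\dots,p\}$, contains no singleton and has a connected conflict graph. We allow $m=1$ for the sake of an induction. When we pass to a subfamily, we discard the variables that it does not cover.

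### 3.1 A Polynomial Formulation

For an input in $\mathcal O$ with solution $v$, set
$$x_j=v_j^{1/b},\qquad z_S=\sum_{j\in S}x_j^a,\qquad s_g=w_g^{a/c},\qquad y_g=(s_g/z_g)^{1/a}.$$
The optimality conditions of (1) become

$$
u_j=x_j^b+x_j^c\sum_{g\ni j}y_g^c\quad(1\le j\le p),\qquad s_g=y_g^az_g\quad(g\in\mathcal G). \tag{2}
$$

These equations define a polynomial map $\Phi:(x,y)\mapsto(u,s)$ of $\mathbb C^{p+m}$. Its image contains a real open set, so its generic fibers are finite and nonempty. It is invariant under $(x,y)\mapsto(\zeta x,\zeta^{-1}y)$ for $\zeta\in\mu_b$.

A *solution* is a $\mu_b$-orbit in a generic fiber. Let $X$ be the set of solutions and $D=|X|$. Continuation along loops in the generic parameters $(u,s)$ defines the monodromy group $G\le\operatorname{Sym}(X)$. It is transitive because $\mathbb C^{p+m}$ is irreducible, and it equals the Galois group of the solutions over $\mathbb C(u,s)$ (Harris, 1979).

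Some solutions are easy to describe. Write $s_h=\omega_h^a$ and substitute $y_h=\omega_hz_h^{-1/a}$. At $\omega=0$, the system reads $x_j^b=u_j$. For generic $u$ and small $\omega$, the implicit function theorem gives one solution for each choice of the roots $u_j^{1/b}$ and $\omega_h$, modulo $\mu_b$. We call these solutions *principal*. They show that $D\ge a^mb^{p-1}$.

If $q=2$ and $m=1$, the system reduces to $(y/(1+y))^2=s/\sum_ju_j^2$, so $D=2$ and $G=S_2$. We exclude this case from the lemmas below.

### 3.2 Letting One Weight Vanish

Fix $g\in\mathcal G$, and let $\theta$ denote all parameters other than $s_g$.

**Lemma 6 (No escape to infinity).** *For generic $\theta$, every solution has a finite limit as $s_g\to0$.*

The limit lies on the hypersurface $\{y_gz_g=0\}$, which has the same dimension as the space of $\theta$. Since $\theta$ is generic, the limit is a generic point of one irreducible component, and $\theta$ is a local coordinate system on that component. The equation $s_g=y_g^az_g$ then leaves two possibilities.

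- *First kind.* The limit has $y_g=0$ and $z_g\ne0$. It is shared by exactly $a$ solutions, with $y_g\sim(s_g/z_g)^{1/a}$. We call this set of solutions a *cluster*.
- *Second kind.* The limit has $y_g\neq0$ and lies on a component $C$ of $\{z_g=0\}$. It belongs to exactly one solution, which we say is *carried* by $C$.

Let $H_g\le G$ be generated by the loops along which $\theta$ is generic and $s_g$ is sufficiently small. It preserves the two kinds. By irreducibility, it is transitive on the clusters, and on the solutions carried by any given $C$. It contains the loop $\sigma_g$ of $s_g$ around $0$, which acts as an $a$-cycle on each cluster and fixes the solutions of the second kind.

Call $j\in g$ *private* if it belongs to no other group. At a limit of the first kind, $x_j^b=u_j$ for private $j$, and the other variables solve the system of $\mathcal G'=\mathcal G\setminus\{g\}$. This defines a map $\pi$ from the clusters onto the solution set $X'$ of $\mathcal G'$, which we take to be a point if $\mathcal G'$ is empty. Through $\pi$, the group $H_g$ induces the full monodromy group $G'$ on $X'$.

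For private $j$, a small loop $\rho_j\in H_g$ of $u_j$ around $0$ acts on clusters by $x_j\mapsto e^{2\pi\mathrm i/b}x_j$. This action commutes with that of $H_g$. The orbits of the group generated by the $\rho_j$ are the fibers of $\pi$.

We need three more facts, each obtained from a local computation.

**Lemma 7 (Collisions).** *Solutions of the second kind exist. For every component $C$ that carries some, there is a set $\Sigma\subseteq X$, made of one cluster and $c$ solutions carried by $C$, whose setwise stabilizer in $G$ induces $\operatorname{Sym}(\Sigma)$.*

**Lemma 8 (Independence of clusters).** *Suppose that $\mathcal G'$ is empty, or is connected with $G'$ doubly transitive. For any distinct clusters $\Lambda$ and $\Lambda'$, some element of $H_g$ acts as $\sigma_g$ on $\Lambda$ and fixes $\Lambda'$ pointwise.*

**Lemma 9 (Two regular solutions).** *Let $q\ne2$. There are at least two solutions of the second kind, and each $\rho_j$ can be chosen to fix two of them.*

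### 3.3 Double Transitivity

The next result is the core of the paper.

**Proposition 10 (Double transitivity).** *The group $G$ is doubly transitive on $X$.*

**Proof.** We argue by induction on $m$. The case $q=2$, $m=1$ is already settled.

Call two solutions *twins* if they are equal or if their transposition preserves every $G$-orbit on $X\times X$, that is, belongs to the 2-closure of $G$ (Wielandt, 1969). This is a $G$-invariant equivalence relation. It suffices to prove that it has a single class.

Choose $g$ such that $\mathcal G'$ is connected or empty. Lemma 8 applies by induction.

*Step 1: solutions $P,P'$ of the same cluster are twins.* Let $R$ lie outside their cluster. Some element of $G$ fixes $R$ and sends $P$ to $P'$. If $R$ is of the second kind, we use a power of $\sigma_g$, and otherwise a power of the element of Lemma 8. Moreover, every permutation of a cluster is induced by an element of $G$, by Lemma 7 and the transitivity of $H_g$ on clusters. Hence $(P\,P')$ preserves all orbits on pairs.

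*Step 2: every class contains a cluster.* By Step 1, each set $\Sigma$ of Lemma 7 contains two distinct twins. Since $G$ induces $\operatorname{Sym}(\Sigma)$, all elements of $\Sigma$ are twins. Applying $H_g$, we see that every solution of the second kind has a twin of the first kind. We thus have an $H_g$-equivariant surjection from clusters to classes.

*Step 3: this surjection factors through $\pi$.* If $q=2$, then $b=1$ and $\pi$ is a bijection. If $q\ne2$, each $\rho_j$ fixes a class by Lemma 9. Its action on classes commutes with the transitive action of $H_g$, so it fixes every class. Clusters in the same fiber of $\pi$ therefore lie in the same class. This completes the proof when $m=1$.

*Step 4: there is one class.* Let $m\ge2$. By Step 3, the classes define a $G'$-invariant equivalence relation on $X'$. Since $G'$ is doubly transitive, it is enough to find two distinct equivalent elements.

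A connected graph with at least two vertices has at least two vertices whose removal leaves it connected. So Step 1 also holds for some $h\ne g$. Consider two principal solutions related by $\omega_h\mapsto e^{2\pi\mathrm i/a}\omega_h$. As $\omega_h\to0$ they lie in one cluster for $h$, so they are twins. They remain twins under continuation in the region of small nonzero $\omega$. As $\omega_g\to0$, they lie in clusters for $g$ with distinct images in $X'$, as required. ∎

### 3.4 Exclusion of the Affine Case

A doubly transitive group can be solvable if it acts by affine maps. We now rule out all such actions.

**Lemma 11 (Two overlapping $\ell_2$-norms).** *If $q=2$ and $m=2$, there are four solutions of each kind, and $G=S_8$.*

**Proof.** Let $\mathcal G=\{g,h\}$. Let $U_1,U_2,U_3$ be the sums of the $u_j^2$ over $g\setminus h$, $g\cap h$ and $h\setminus g$. With $L=1+y_g+y_h$, we have
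$$z_g=\frac{U_1}{(1+y_g)^2}+\frac{U_2}{L^2},\qquad z_h=\frac{U_2}{L^2}+\frac{U_3}{(1+y_h)^2}.$$
Put $\gamma=y_h/(1+y_h)$ and $\tau^2=-U_1/U_2$. The limits of the first kind satisfy
$$s_h=(U_2+U_3)\gamma^2,\qquad z_g=U_1+U_2(1-\gamma)^2,$$
which gives two clusters of size two. The limits of the second kind satisfy
$$(1+y_g)/L=\pm\tau,\qquad s_h=U_2(1\mp\tau)^2+U_3\gamma^2,$$
which gives four solutions.

Fix a generic $u$. At $s_h=(U_2+U_3)(1-\tau)^2$, the function $z_g$ has a simple zero on one cluster and is nonzero on the other. The four limits of the second kind are holomorphic there. A small loop around this value is thus a transposition. Double transitivity gives $G=S_8$. ∎

**Proposition 12 (No affine structure).** *If $m\ge2$, then $G$ preserves no structure of affine space over a prime field on $X$.*

**Proof.** Suppose that it does. Choose $g$ with $\mathcal G'$ connected, and write $\sigma=\sigma_g$. The set $W$ of solutions of the second kind is the fixed set of $\sigma$, and it is nonempty. Placing the origin in $W$ makes $\sigma$ linear and $W$ a subspace. The group $H_g$ permutes the cosets of $W$.

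*Case $q\ne2$.* By Lemma 9, there is a nonzero $t\in W$. Take $P\notin W$. If $P+t$ is in the cluster of $P$, then $P+t=\sigma^kP$ with $0<k<a$. Otherwise, Lemma 8 gives an element that fixes $P+t$, hence preserves $P+W$, and sends $P$ to $\sigma P$. In both cases $\sigma^kP-P\in W$ for some $0<k<a$, so that
$$\sigma^{k+1}P-\sigma P=\sigma^kP-P.$$
Since $a\ge3$, this expresses one point of the cluster as an affine combination of the others. By Lemma 7, some element of $G$ moves that point and fixes the others. This is a contradiction.

*Case $q=2$.* We use induction on $m$. For $m=2$, a transposition of eight points is not affine, because it fixes six of them.

Let $m\ge3$, and let $h$ be a neighbor of $g$. The four limits of the second kind for $\{g,h\}$ are nondegenerate and generic on $\{z_g=0\}$, so they persist when the other groups receive small weights. Hence $|W|\ge4$, and a nontrivial coset of $W$ meets two different clusters.

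Here the clusters are identified with $X'$. By Proposition 10 and Lemma 8, $H_g$ is transitive on the ordered pairs of points taken in different clusters. All solutions of the first kind therefore form a single coset $W_1$, and the field is $\mathbb F_2$. On $W_1$, the map $\sigma$ is the translation by some $t\in W$. So $H_g$ acts affinely on $W_1/\{0,t\}=X'$, where it induces $G'$. This contradicts the induction hypothesis. ∎

## 4 Application to Exact Computation

We now work under the hypotheses of Theorem 4.

### 4.1 A Simple Group That Must Appear

We use the following published facts about a finite doubly transitive group $\Gamma$ of degree $D$.

- **(F1)** The group $\Gamma$ has a unique minimal normal subgroup $T$, which is transitive. Either $T$ is nonabelian simple, or $\Gamma$ preserves a structure of affine space over a prime field. This is Burnside's theorem (Dixon and Mortimer, 1996, Theorem 4.1B).
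- **(F2)** If $T$ is nonabelian simple, then $\Gamma/T$ is solvable.
- **(F3)** In that case, every proper subgroup of $T$ has index greater than $D/4$.

The last two facts rely on the classification of finite simple groups. Fact (F2) is read from the list of doubly transitive groups (Cameron, 1981). Fact (F3) follows by comparing that list with the minimal permutation degrees of the simple groups (Conway et al., 1985; Guest et al., 2015). The smallest ratio of index to degree is $9/28$, for $\mathrm{PSL}_2(8)$. Only operation 2 of Definition 3 requires (F3).

Let $\widetilde G\le\operatorname{Sym}(X)$ be the Galois group of the solutions over $\mathbb Q(u,s)$, a solution being represented by the invariants $x_j^b$ and $x_jy_g$. It contains $G$ as a normal subgroup. By Propositions 10 and 12, its minimal normal subgroup $T$ is nonabelian simple, and $T\le G$.

Call a finite Galois extension *harmless* if $T$ is not a section of its Galois group. Splitting fields of radicals are harmless, since their groups are solvable.

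Splitting fields of polynomials of degree $d\le D/4$ are harmless too. Indeed, suppose that $A\le S_d$ maps onto $T$. Fix the $d$ points one at a time. The first pointwise stabilizer that fails to map onto $T$ has an image of index at most $d$, contradicting (F3).

### 4.2 Calls to Smaller Families

A call to a proper subfamily is an instance of (1) with a zero weight. Its input is chosen by the algorithm and may be degenerate, so we need a statement that holds for all inputs.

**Lemma 13 (Oracle calls are harmless).** *Let $(u,w)$ be any input with $w_g=0$ for some $g$. Let $k\subseteq\mathbb C$ be a field containing $u$ and $s=w^{a/c}$. Then the coordinates of $v=\operatorname{Prox}_{\mathcal G}(u,w)$ lie in a harmless extension of $k$.*

**Proof.** By changing signs, assume $u\ge0$. Let $S$ be the support of $v$. Setting $u_j=0$ for $j\notin S$, and $w_h=0$ for $h\cap S=\emptyset$, preserves the optimality of $v$. We assume that this has been done.

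Add positive infinitesimals $\varepsilon_j$ to the $u_j$ and $\varepsilon_h$ to the $s_h$. We take each one smaller than all powers of the preceding ones, with the $\varepsilon_j$ first and $\varepsilon_g$ last. Let $\mathcal R$ be the real closure of $\mathbb R(\varepsilon)$. By the Tarski–Seidenberg transfer principle and the continuity of (1), the perturbed problem has a solution $v^\varepsilon\in\mathcal R^p$ infinitesimally close to $v$.

All coordinates of $v^\varepsilon$ are positive. Indeed, if $v_j^\varepsilon=0$, then $j\notin S$, and the norms of the groups meeting $S$ have zero partial derivative in $v_j$. Optimality would then give $\varepsilon_j\le\sum_{h\cap S=\emptyset}\varepsilon_h^{c/a}$, which is false.

Thus $v^\varepsilon$ comes from a solution of (2) whose parameters are algebraically independent over $k$. Let $E\subset\mathcal R(\mathrm i)$ be the field generated over $k(\varepsilon)$ by all the solutions. Its Galois group is a subgroup of $\widetilde G$.

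The elements of finite modulus form a valuation ring of $E$. Its residue field $k'$ contains the coordinates of $v$, while the residue field of $k(\varepsilon)$ is $k$. By valuation theory, $k'/k$ is a finite Galois extension, and its group is a quotient of the decomposition group $\Delta\le\widetilde G$ (Engler and Prestel, 2005, Section 5.2).

The group $\Delta$ also preserves the coarser valuation given by the order in $s_g=\varepsilon_g$. It therefore preserves the two kinds of solutions, both of which exist. Hence $\Delta$ is intransitive, and $\Delta\cap T$ is a proper subgroup of $T$. A simple section of $\Delta$ is a section of $\Delta\cap T$ or of $\Delta/(\Delta\cap T)$. The first group is smaller than $T$, and the second is solvable by (F2). So $T$ is not a section of $\Delta$. ∎

### 4.3 Proof of Theorem 4

Fix an input in $\mathcal O$ over which $\Phi$ is an unramified covering. For a field $k$ containing $u$ and $s$, let $G(k)$ be the Galois group of the $D$ solutions over $k$. Call the input *hard* if $G(\mathbb Q(u,s))$ contains $T$.

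If $T\le G(k)$ and $k'/k$ is harmless, then $T\le G(k')$. To see this, note that $G(k')$ is normal in $G(k)$, and that $G(k)/G(k')$ is a quotient of $\operatorname{Gal}(k'/k)$. The intersection $T\cap G(k')$ is either $T$ or trivial. If it were trivial, $T$ would embed in that quotient.

By Section 4.1 and Lemma 13, an exact computation of degree $d\le D/4$ takes place in a finite tower of harmless extensions of $\mathbb Q(u,s)$. Suppose that it produces $v$. After adjoining the radicals $x_j$ and $y_g$, we obtain a field $k$ such that $G(k)$ fixes a solution. For a hard input, $G(k)$ still contains the transitive group $T$, which is impossible.

It remains to find hard inputs. Every input in $\mathcal O$ with algebraically independent entries is hard, and these have full measure in $\mathcal O$. For rational inputs, write $s=\omega^a$ and $w=\omega^c$. The Galois group over $\mathbb Q(u,\omega)$ contains $T$, since we have only adjoined radicals. By Hilbert's irreducibility theorem, this group is preserved on a set of rational specializations that is dense in $\mathbb R^{p+m}$ (Lang, 1983, Chapter 9). This proves (i).

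For (ii), the field generated by one generic solution has degree $D$ over $\mathbb Q(u,s)$. The coordinates $v_j=x_j^b$ are rational functions of $u$, $s$ and a primitive element of that field. ∎

## 5 Discussion

For rational $q\in(1,\infty)$, the one-pass principle extends to the components of the conflict graph, and no finite computation splits a component further. Nested $\ell_2$-norms escape the lower bound because the quantity $\kappa$ of Appendix A.2 vanishes for them, which removes the collisions of Lemma 7.

The weights are part of the input in our model. Theorem 4 therefore applies to almost every fixed weight vector and to a dense set of rational ones. We have not proved it for each prescribed choice, such as unit weights. We also leave open irrational exponents, oracles for groups outside $\mathcal G$, and whether $G$ is always the full symmetric group. Finally, the bound concerns exact solutions and does not limit the speed of approximation.

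## Appendix A. Proofs

### A.1 Proof of Lemma 6

Let $\mathbb K$ be an algebraic closure of $\mathbb C(\theta)$, and put $t=s_g$. The coordinates of a solution are nonzero Puiseux series in $t$ over $\mathbb K$. Let $\nu$ denote the order in $t$. The derivations $\partial/\partial u_j$ and $\partial/\partial s_h$, $h\ne g$, act on the coefficients and do not decrease $\nu$.

Set $A_j=\sum_{h\ni j}y_h^c$ and $V=\frac12\sum_jx_j^{2b}$. For any derivation $\partial$, system (2) gives

$$
\begin{aligned}
\sum_jx_j^b\,\partial u_j-\partial V
&=\sum_j\Big(\frac caA_j\,\partial(x_j^a)+x_j^a\,\partial A_j\Big)\\
&=\sum_h\Big(\frac cay_h^c\,\partial z_h+z_h\,\partial(y_h^c)\Big)
=\frac ca\sum_hy_h^{-b}\,\partial s_h .
\end{aligned}\tag{3}
$$

*The $x_j$ are bounded.* Suppose that $\eta=\min_j\nu(x_j)<0$. Since $\partial V/\partial u_j=x_j^b$, we have $\nu(V)\le b\eta<0$. Thus $t\,\partial V/\partial t=-\frac ca\,t\,y_g^{-b}$ has the same order as $V$. This gives $1-b\nu(y_g)\le b\eta$, and therefore
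$$1=\nu(y_g^az_g)\ge a\big(\nu(y_g)+\eta\big)\ge a/b>1,$$
a contradiction.

*The $y_h$ are bounded.* Suppose that $\eta=-\min_h\nu(y_h)>0$. Let $\bar y_h$ be the coefficient of $t^{-\eta}$ in $y_h$, and set
$$\bar A_j=\sum_{h\ni j}\bar y_h^c,\qquad I=\{h:\bar y_h\ne0\},\qquad J=\{j:\bar A_j\ne0\}.$$

For $j\in J$, the series $x_j^cA_j=u_j-x_j^b$ is bounded, so $\nu(x_j)\ge\eta$. The coefficient $\bar x_j$ of $t^\eta$ in $x_j$ satisfies $u_j=\bar x_j^c\bar A_j$, and is thus nonzero. For $h\in I$, we have $\nu(z_h)\ge a\eta$. The coefficient $\bar z_h$ of $t^{a\eta}$ in $z_h$ satisfies $\bar y_h^a\bar z_h=s_h$ if $h\ne g$, and is zero if $h=g$.

For $\beta\in\mathbb K^I$, we have
$$\sum_{h\in I}\beta_hz_h=\sum_j\Big(\sum_{h\in I,\,h\ni j}\beta_h\Big)x_j^a.$$
Take first $\beta_h=\bar y_h^c$, and then $\beta_h=\partial(\bar y_h^c)$ for a derivation $\partial$ of $\mathbb K$. In both cases the inner sum vanishes for $j\notin J$. The coefficients of $t^{a\eta}$ give
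$$\sum_I\bar y_h^c\bar z_h=\sum_J\bar A_j\bar x_j^a,\qquad \sum_I\bar z_h\,\partial(\bar y_h^c)=\sum_J\bar x_j^a\,\partial\bar A_j.$$
Differentiating the first identity and subtracting the second yields $\sum_I\bar y_h^c\,\partial\bar z_h=\sum_J\bar A_j\,\partial(\bar x_j^a)$. The computation (3), applied to the leading coefficients, now gives
$$\sum_{j\in J}\bar x_j^b\,\partial u_j=\frac ca\sum_{h\in I\setminus\{g\}}\bar y_h^{-b}\,\partial s_h.$$
The choices $\partial=\partial/\partial u_j$ force $J=\emptyset$, and the choices $\partial=\partial/\partial s_h$ force $I=\{g\}$. But $I=\{g\}$ implies $J=g\ne\emptyset$, a contradiction. ∎

### A.2 Local Form of the Equations

The polynomial $z_g$ is irreducible if $|g|\ge3$, and is a product of distinct linear forms if $|g|=2$. Each factor involves all the variables of $g$. We will use the following consequence:

> (∗) A nonzero polynomial that omits a variable of $g$ does not vanish identically on any component of $\{z_g=0\}$. Neither does $z_h$, for $h\ne g$.

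Label two elements of $g$ as $1$ and $2$. Let $C_0$ be the component containing the points with $x_g=(1,e^{\mathrm i\pi/a},0,\dots,0)$. At these points, $\sum_{j\in g}x_j^{2c}=1+e^{2\pi\mathrm ic/a}$. Hence

$$\sum_{j\in g}x_j^{2c}\not\equiv0\ \text{ on }C_0\qquad\text{if }q\ne2. \tag{4}$$

Near a point where the $x_j$ and the $z_h$, $h\ne g$, are nonzero, put
$$v_j=x_j^b,\qquad N_h=z_h^{b/a},\qquad w_h=y_h^cz_h^{c/a}=\omega_h^c,\qquad\alpha=y_g^c,$$
using a local branch of each $z_h^{1/a}$. With gradients taken in $v$, the first equations of (2) read

$$u=v+\sum_{h\ne g}w_h\nabla N_h+\alpha n,\qquad n=\tfrac1q\nabla z_g=(x_j^c)_{j\in g}. \tag{5}$$

When $y_h\ne0$, we may use $w_h$ as a local coordinate in place of $s_h$. Define
$$M=\mathrm{Id}+\sum_{h\ne g}w_h\nabla^2N_h,\qquad\kappa=n^\top M^{-1}n.$$
These are rational functions of $(x,y)$ that do not depend on $y_g$. Since $M=\mathrm{Id}$ at $y=0$, the matrix $M$ is generically invertible on each component of $\{z_g=0\}$.

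### A.3 Proof of Lemma 7

*Step 1: $\kappa\not\equiv0$ on $C_0$.* For $q\ne2$, set $y=0$ and use (4). For $q=2$, let $h$ conflict with $g$, and let $y_h$ be the only nonzero entry of $y$. Then $M=\mathrm{Id}+y_h\Pi$, where $\Pi=\mathrm{Id}_h-x_hx_h^\top/z_h$ is idempotent. Therefore
$$\kappa=z_g-\frac{y_h}{1+y_h}\cdot\frac{z_{g\cap h}\,z_{h\setminus g}}{z_h}.$$
Since $\emptyset\ne g\cap h\ne g$ and $h\setminus g\ne\emptyset$, this is not identically zero on $C_0$, by (∗).

*Step 2: $\kappa\not\equiv0$ on every component $C$ that carries solutions.* Only the case $|g|=2$ remains. The direction of $n$ is then constant on $C$. Suppose that $\kappa=0$ at a generic point of $C$. The nonzero vector $\dot v=M^{-1}n$ satisfies $n^\top\dot v=0$, so it is tangent to $C$. For fixed $w_h$, the corresponding variation of (5) is
$$\dot u=n+\alpha\dot n+\dot\alpha\,n.$$
Here $\dot n$ is a multiple of $n$, so some choice of $\dot\alpha$ gives $\dot u=0$. This contradicts the fact that $\theta$ is a local coordinate system on $C$.

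*Step 3: construction of $\Sigma$.* Let $C$ be any component on which $\kappa\not\equiv0$. Take a generic point of $C\cap\{y_g=0\}$, with parameters $\theta_0$. Near it, (5) determines $v$ as a holomorphic function of $(\theta,\alpha)$, with
$$\partial z_g/\partial\alpha=-q\kappa\ne0,\qquad\nabla_uz_g=qM^{-1}n\ne0$$
at the point. The remaining equation therefore takes the form
$$s_g=y_g^a\,\big(y_g^c-\delta(\theta)\big)\,e(\theta,y_g^c),$$
where $e$ does not vanish, $\delta(\theta_0)=0$ and $\delta\not\equiv0$.

Fix a generic $\theta$ close to $\theta_0$. The map $y_g\mapsto s_g$ is a small perturbation of one with a zero of order $a+c$. It is thus a connected branched covering of degree $a+c$ over a small disc. Let $\Sigma$ be its set of sheets. As $s_g\to0$, these consist of one cluster and $c$ solutions carried by $C$. In particular, $C_0$ carries solutions.

Apart from $y_g=0$, the covering has $c$ simple critical points. They are the $c$-th roots of a single number $\alpha^*\sim a\delta/(a+c)$. Their critical values are nonzero, and they are distinct because $\gcd(a,c)=1$. The monodromy on $\Sigma$ is therefore transitive, and is generated by one $a$-cycle and $c$ transpositions.

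Join two sheets when their transposition belongs to this group. The connected components of the resulting graph are blocks of imprimitivity. The transpositions fix each block, so the $a$-cycle permutes the blocks transitively. It also has a fixed point, so there is only one block. The group is thus $\operatorname{Sym}(\Sigma)$. ∎

### A.4 Proof of Lemma 8

Let $x^0$ be the $x$-part of a generic point of $C_0$, and put $u_j^0=(x_j^0)^b$. Write $w'=(w_h)_{h\ne g}$. For $\alpha=0$, equation (5) has a holomorphic solution $x(u,w')$ near $(u^0,0)$, equal to $x^0$ at that point. For generic nearby parameters, it is the limit of a cluster.

The statement is invariant under continuation in $\theta$ and under $H_g$. Using the double transitivity of $G'$ and the loops $\rho_j$, we may assume that $\Lambda$ is this cluster, and that $\Lambda'$ is obtained from it by two operations:

- possibly substituting $e^{2\pi\mathrm i/a}\omega_h$ for $\omega_h$, where $h$ is a fixed neighbor of $g$;
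- multiplying each $x_j$, $j\in g$, by some $\zeta_j\in\mu_b$, where $\zeta_j=1$ unless $j$ is private.

Let $Z$ and $Z'$ be the values of $z_g$ at the limits of $\Lambda$ and $\Lambda'$. At $(u^0,0)$ we have $Z=0$ and $\nabla_uZ=qn\ne0$. So $\{Z=0\}$ is a smooth hypersurface, on which the $w_h$ vary freely. We claim that $Z'$ does not vanish identically on it.

Suppose first that the $\zeta_j$ are not all equal. Then neither are the $\zeta_j^a$. Subtracting a multiple of $z_g$ to eliminate one variable, we get from (∗) that $Z'(u^0,0)=\sum_{j\in g}\zeta_j^a(x_j^0)^a\ne0$.

Suppose now that the $\zeta_j$ are all equal. We may take them equal to $1$, because either $g$ has a nonprivate element, or $m=1$ and solutions are defined modulo $\mu_b$. Since $\Lambda\ne\Lambda'$, the substitution took place. Thus $Z'$ is $Z$ with $w_h$ multiplied by $e^{2\pi\mathrm ic/a}\ne1$. Moreover,
$$\frac{\partial Z}{\partial w_h}(u^0,0)=-q\,z_h^{-c/a}\sum_{j\in g\cap h}(x_j^0)^{2c}\ne0.$$
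This follows from (∗) if $g\not\subset h$. If $g\subset h$, then $q\ne2$ because the groups conflict, and it follows from (4). So $Z'\ne Z$ for small $w_h\ne0$, which proves the claim.

Take a small loop around a generic point of $\{Z=0\}$, with $s_g$ fixed and sufficiently small. With the suitable orientation, it multiplies $(s_g/Z)^{1/a}$ by $e^{2\pi\mathrm i/a}$ and leaves $(s_g/Z')^{1/a}$ unchanged. ∎

### A.5 Proof of Lemma 9

Let $j\in g$, and relabel so that $j=1$ and $2\in g$. It suffices to find parameters with $u_1=s_g=0$, and two inequivalent points of $\{z_g=0\}$ above them at which $\Phi$ is a local isomorphism. These give two solutions of the second kind that are holomorphic across $\{u_1=0\}$.

Consider first the system
$$x_1^b+\alpha x_1^c=0,\qquad x_2^b+\alpha x_2^c=u_2\ne0,\qquad x_1^a+x_2^a=0.$$
On the branch $x_2=\zeta x_1$, with $\zeta=e^{\pm\mathrm i\pi/a}$, the first two equations are linear in $(x_1^b,\alpha x_1^c)$. Their determinant $\zeta^c-\zeta^b$ is nonzero, since $0<|b-c|<a$. Each sign thus gives a nondegenerate solution with $x_1,x_2,\alpha\ne0$. The two are inequivalent because their ratios $x_2/x_1$ differ.

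For the other indices $k\in g$, take $u_k$ small and nonzero. Since $b\ne c$, the equation $x_k^b+\alpha x_k^c=u_k$ has a simple root $x_k(\alpha)$ that is holomorphic near each of the two values of $\alpha$, and that tends to $0$ uniformly with $u_k$. Adding $\sum_kx_k(\alpha)^a$ to the third equation is a small holomorphic perturbation, so both solutions persist and remain nondegenerate. For $k\notin g$, take $x_k^b=u_k\ne0$.

Since $u_1=0$, the point $x$ determines $\alpha$ and then $u$. As $(u_k)_{k\ne1}$ varies, $x$ therefore sweeps an open subset of $\{z_g=0\}$. By (∗), we may assume that $z_h\ne0$ for all $h\ne g$ at both solutions. The implicit function theorem, applied to (5) and $z_g=0$, now lets us give all the $\omega_h$, $h\ne g$, small nonzero values while keeping both solutions nondegenerate. ∎
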